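# Exponential Unregularized Convergence of Single-Loop Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2026) studied a single-loop, entropy-regularized Natural Actor-Critic algorithm with linear function approximation under a minimal action gap $\Delta$. When the Fisher information may degenerate, the unregularized rates obtained there after $T$ rollouts are $\tilde{\mathcal O}(T^{-2/3})+\tilde{\mathcal O}(\epsilon_{app})$ for the average iterate and $\tilde{\mathcal O}(T^{-1/3})+\tilde{\mathcal O}(\sqrt{\epsilon_{app}})$ for the last iterate. We show that the same algorithm, under the same structural assumptions and a different tuning, attains $\mathcal O(T^{-1})+\mathcal O(\epsilon_{app})$ for the average iterate and $\mathcal O(e^{-c\Delta^2T})+\tilde{\mathcal O}(\epsilon_{app})$ for the last iterate. Only second moments of the rollouts are needed. Lower bounds show that neither the rate $T^{-1}$ nor the order $\Delta^2T$ of the exponent can be improved by any algorithm. The exponential rate extends to every finite MDP, including those with tied optimal actions. Without an action gap, the average-iterate rate improves from $\tilde{\mathcal O}(T^{-1/4})$ to the optimal $\mathcal O(T^{-1/2})$.

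## 1 Introduction

**Motivation.** An action gap $\Delta$ means that values need only be learned to accuracy of order $\Delta$. The probability of failing at this task can be exponentially small in the sample size. Existing guarantees for single-loop actor-critic methods are nevertheless polynomial. For entropy-regularized Natural Actor-Critic (NAC), Tan (2026) proved the rates in Table 1 and asked whether the tabular last-iterate rate can be raised from $\tilde{\mathcal O}(T^{-1/3})$ to $\tilde{\mathcal O}(T^{-2/3})$. We consider a more demanding question:

> *With one rollout per policy update, can the iterates of NAC converge as fast as an action gap allows for any algorithm?*

In terms of $T$ and $\Delta$, the answer is yes.

**Algorithm: Uncentered NAC with a Non-Convergent Critic.** We keep the update equations of Tan (2026, Algorithm 1) and change its inputs. The critic has a large constant step size, so its error need not tend to zero. The actor has a small constant step size $\eta$ and averages that error out. The projection radius has order $1/\eta$. This is large enough to keep the projection bias small, and small enough to produce exponential moments.

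**Table 1.** Expected unregularized suboptimality after $T$ stochastic updates. "Fisher" denotes a positive-definite Fisher information assumption. Unless marked tabular, the upper bounds allow linear function approximation.

| Reference | Setting | Average iterate | Last iterate |
|---|---|---|---|
| Yuan et al. (2023) | double loop, no gap | | $\tilde{\mathcal O}(T^{-1/2}+\sqrt{\epsilon_{app}})$ |
| Wang et al. (2024) | average reward, Markovian, Fisher, no gap | $\tilde{\mathcal O}(T^{-1/3}+\sqrt{\epsilon_{app}})$ | |
| Hamza and Chen (2026) | tabular, Markovian, no gap | | $\tilde{\mathcal O}(T^{-1/2})$ |
| Tan (2026) | no gap | $\tilde{\mathcal O}(T^{-1/4}+\sqrt{\epsilon_{app}})$ | |
| Tan (2026), Part I | gap, Fisher, excludes $\epsilon_{app}=0$ | $\tilde{\mathcal O}(T^{-1}+\epsilon_{app})$ | $\tilde{\mathcal O}(T^{-1}+\epsilon_{app})$ |
| Tan (2026), Part II | gap | $\tilde{\mathcal O}(T^{-2/3}+\epsilon_{app})$ | $\tilde{\mathcal O}(T^{-1/3}+\sqrt{\epsilon_{app}})$ |
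| **Theorem 5.1(ii)** | no gap | $\mathcal O(T^{-1/2}+\sqrt{\epsilon_{app}})$ | |
| **Corollary 5.1** | gap | $\mathcal O(T^{-1}+\epsilon_{app})$ | $\mathcal O(e^{-c\Delta^2T})+\tilde{\mathcal O}(\epsilon_{app})$ |
| **Theorem 6.1** | gap, any algorithm | $\Omega(T^{-1})$ | $\Omega(e^{-c'\Delta^2T})$ |

**Analysis and Results.** The proof has three components.

- *Critic Compensation.* A small correction to the actor's potential cancels the first-order effect of the critic error. The logarithmic exponential moment of what remains is of order $\eta^2$ times the probability of a suboptimal action, up to an entropy tail (Section 4).
- *Self-Bounding Drift.* Under an action gap, the actor's progress dominates this remainder and leaves an approximation term linear in $\epsilon_{app}$ (Lemma 5.1).
- *Exponential Contraction.* After the accumulated approximation error is subtracted, the expected exponential of the potential satisfies a linear Bellman-type inequality. This gives geometric decay on general state spaces (Theorem 5.2).

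The sampling model is that of Tan (2026): we do not treat bootstrapped critics or a single Markovian trajectory. We make no optimality claim for the dependence on the horizon or on the conditioning of the features.

**Related Works.** Tan (2026) is the closest work. The algorithm, the use of uncentered features to avoid the Fisher matrix, and the translation of regularized into unregularized performance up to a tail $e^{-\Delta/(2\tau)}$ come from that paper.

Recent tabular results give $\tilde{\mathcal O}(\varepsilon^{-2})$ sample complexity without a gap (Li et al., 2025; Hamza and Chen, 2026; Barua and Khodadadian, 2026). Zorba et al. (2026) prove linear convergence of a regularized actor-critic method with exact expectations. Gap-dependent linear convergence of exact natural policy gradient was shown by Khodadadian et al. (2021). Li, Lan and Zhao (2024) obtain an improved small-$\varepsilon$ complexity for tabular homotopic mirror descent, with a success probability set by a fixed threshold accuracy.

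Fast rates from margins are classical (Audibert and Tsybakov, 2007; Farahmand, 2011). Hu et al. (2021) prove exponentially small regret for greedy policies fitted offline, and Pillaud-Vivien et al. (2018) prove exponential rates for stochastic gradient classifiers. Our contribution is such a rate for the iterates of a coupled single-loop method, with second-moment noise and $L_2$ misspecification.

We borrow several techniques:

- the KL potential and the notion of transferred error (Agarwal et al., 2021);
- error averaging by KL-regularized updates (Azar et al., 2012; Vieillard et al., 2020);
- Poisson-equation corrections and iterate averaging (Benveniste et al., 1990; Polyak and Juditsky, 1992);
- self-bounding through gaps (Gaillard et al., 2014);
- truncation as a source of exponential bounds under finite variance (Catoni, 2012).

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mathcal H$ the Shannon entropy. We write $H=(1-\gamma)^{-1}$. At $\tau=0$, we read $1/\tau=\infty$ and $e^{-x/\tau}=0$ for $x>0$.

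## 2 Problem Formulation

### 2.1 Setup

The MDP has a general state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $\mathcal P$, rewards $r\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu$. At temperature $\tau\ge0$, the values of a policy $\pi$ solve
$$V_\tau^\pi(s)=\sum_a\pi(a|s)Q^\pi_\tau(s,a)+\tau\mathcal H(\pi(\cdot|s)),\qquad Q_\tau^\pi=r+\gamma\mathcal PV_\tau^\pi .$$
We drop the subscript when $\tau=0$. Let $d^\pi$ be the normalized discounted state distribution started from $\mu$, and let $P_\pi$ be the state kernel under $\pi$.

Let $V^*,Q^*$ be the unregularized optimal values. Fix a measurable deterministic optimal policy $\pi^*$, with actions $a^*(s)$, and write $d^*=d^{\pi^*}$ and $P_*=P_{\pi^*}$. Let $\pi^*_\tau$ be the regularized optimal policy. Define
$$G^\pi=V^*-V^\pi,\qquad q^\pi(s)=1-\pi(a^*(s)|s).$$
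For a bounded function $f$ on $\mathcal S$, a bar denotes its discounted average under $\pi^*$:
$$\bar f=(1-\gamma)\sum_{k\ge0}\gamma^kP_*^kf,\qquad\text{so that}\qquad \bar f=(1-\gamma)f+\gamma P_*\bar f,\qquad \mathbb E_\mu\bar f=\mathbb E_{d^*}f. \tag{1}$$

Policies are log-linear: $\pi_\omega(a|s)\propto\exp(\omega^\top\phi(s,a))$. For the training policy $\pi_t=\pi_{\omega_t}$, abbreviate $V_t=V_\tau^{\pi_t}$, $Q_t=Q_\tau^{\pi_t}$, $G_t=G^{\pi_t}$ and $q_t=q^{\pi_t}$. Our performance measure is the global unregularized gap
$$\mathrm{Gap}_t=\mathbb E_\mu G_t .$$

Throughout, $0\le\tau\le\tau_{max}\le1/(2+\log|\mathcal A|)$, so $0\le Q_t\le2H$. Lowering the cap $\tau_{max}$ to this level only weakens the assumptions of Tan (2026).

### 2.2 Uncentered Natural Actor-Critic Algorithm

Let $d_t$ be the normalized discounted state-action distribution of $\pi_t$. The initial pair is drawn either from $\mu\times\pi_t$ (on-policy sampling) or from a fixed restart distribution $\nu$. Our proofs cover both cases. Let $\mathcal F_t$ be the history through $(\theta_t,\omega_t)$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

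**Algorithm 1.** Start from deterministic $\omega_0,\theta_0$ with $\|\theta_0\|\le R$. For $t=0,\dots,T-1$:

1. Given $\mathcal F_t$, draw $(s_t,a_t)\sim d_t$ and an estimate $\hat Q_t$ with $\mathbb E[\hat Q_t\mid\mathcal F_t,s_t,a_t]=Q_t(s_t,a_t)$. Put $\phi_t=\phi(s_t,a_t)$.
2. Set $x_t=\theta_t-(\theta_t^\top\phi_t-\hat Q_t)\phi_t$. Let $\theta_{t+1}$ be the projection of $x_t$ onto $\{\|\theta\|\le R\}$.
3. Set $\omega_{t+1}=\omega_t+\eta(\theta_{t+1}-\tau\omega_t)$.

The feature moment, ideal critic, approximation error and critic error are
$$\Sigma_t=\mathbb E_{d_t}[\phi\phi^\top],\qquad\theta_t^*=\Sigma_t^{-1}\mathbb E_{d_t}[\phi Q_t],\qquad\epsilon_t=Q_t-\phi^\top\theta_t^*,\qquad e_t=\theta_t-\theta_t^* .$$

### 2.3 Structural Assumptions

Assumptions 1–3 and 5 are those of Tan (2026), with the features rescaled. As there, conditions involving $\pi_t$ refer to the run being analyzed.

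**Assumption 1 (Bounded Features).** $\|\phi(s,a)\|\le1$ for all $(s,a)$.

**Assumption 2 (Rollout Second Moment).** For some $M\ge2H$, $\mathbb E[\hat Q_t^2\mid\mathcal F_t,s_t,a_t]\le M^2$ for all $t$.

**Assumption 3 (Uncentered Feature Moment).** For some $\kappa\in(0,1]$, $\Sigma_t\succeq\kappa I$ for all $t$.

**Assumption 4 (Transferred Approximation Error).** For all $t$, $\mathbb E[\mathbb E_{d^*}\mathcal E_t]\le\epsilon_{tr}$, where
$$\mathcal E_t(s)=\sum_a\pi_t(a|s)\big(\epsilon_t(s,a)-\epsilon_t(s,a^*(s))\big)^2 .$$

**Assumption 5 (Minimal Action Gap).** For some $\Delta>0$, $V^*(s)-Q^*(s,a)\ge\Delta$ whenever $a\ne a^*(s)$. Necessarily $\Delta\le H$.

Assumption 4 replaces Tan's approximation and concentrability conditions, which imply it by Lemma 3.3. Assumptions 1–4 are in force in Sections 3–5. Assumption 5 is used only where stated.

Define
$$\sigma=\frac M{\sqrt\kappa},\qquad L=\frac{500H}{\kappa^3},\qquad K=2LM^2,\qquad c_0=|\mathcal A|e^{2\|\omega_0\|},\qquad\beta=\eta\tau .$$
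Note that $\pi_0(a|s)\ge1/c_0$. We always choose
$$0<\eta\le\frac1{LM},\qquad R=\frac1{\kappa L\eta}.$$
These choices give
$$R\ge\frac M\kappa\ge\sigma\ge M\ge2,\qquad L\eta R=\frac1\kappa,\qquad\eta R=\frac{\kappa^2}{500H},\qquad\beta\le\frac14. \tag{2}$$
The radius $R$ is the one prescribed by Tan (2026) when $\kappa$ is replaced by a suitable smaller constant, for which Assumption 3 still holds.

Two entropy tails will appear:
$$\xi=\frac\tau M|\mathcal A|e^{-M/\tau},\qquad h=\tau|\mathcal A|e^{-\Delta/(2\tau)} .$$
We have $\xi\le1/4$ and, under Assumption 5, $\xi\le h/2$.

## 3 Suboptimality Identities and Translation Bounds

We compare every policy directly with $\pi^*$, even when $\tau>0$. The first lemma is the performance difference lemma for this comparator, together with a consequence of the Gibbs variational formula.

**Lemma 3.1 (Performance Difference and Entropy).** For any policy $\pi$, put $A^\pi_\tau(s)=Q_\tau^\pi(s,a^*(s))-V_\tau^\pi(s)$. Then
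$$\bar A_\tau^\pi=(V^*-V_\tau^\pi)/H. \tag{3}$$
Moreover, for every $x>0$ and every state $s$,
$$\tau\mathcal H(\pi(\cdot|s))\le xq^\pi(s)+\tau|\mathcal A|e^{-x/\tau}. \tag{4}$$

Under an action gap, suboptimality is comparable to the suboptimal mass along optimal trajectories. No density ratio is needed for this comparison.

**Lemma 3.2 (Gap Comparison and Translation).** Under Assumption 5, every policy satisfies, at every state,
$$\Delta\max\{q^\pi,\bar q^\pi\}\le G^\pi\le H^2\bar q^\pi,\qquad V^*-V_\tau^\pi\ge\tfrac12G^\pi-Hh. \tag{5}$$

The last inequality is a variant of Tan (2026, Theorem 3.1). We next connect Assumption 4 to the assumptions of that paper.

**Lemma 3.3 (Transfer under Concentrability).** Suppose that, for some policy $\pi'$, some $C\ge1$ and all $t$,
$$\mathbb E_{d_t}[\epsilon_t^2]\le\epsilon_{app},\qquad d^{\pi'}\times\pi'\le Cd_t,\qquad d^{\pi'}\times\pi_t\le Cd_t. \tag{6}$$

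(i) If $\pi'=\pi^*$, one can take $\epsilon_{tr}=4C\epsilon_{app}$.

(ii) If $\pi'=\pi_\tau^*$ and Assumption 5 holds, one can take $\epsilon_{tr}=4C\epsilon_{app}+32\sigma^2Hh/\Delta$.

**Remark 3.1 (Relation to Existing Conditions).** With on-policy sampling and $\pi'=\pi^*_\tau$, the first two conditions in (6) are Tan's Assumptions 4 and 9. The third follows from the second by summing over actions. Tan's Part I concentrability assumptions imply that paper's Assumption 9. Its global mismatch condition for $\nu$-sampling also implies both density bounds in (6). For $\pi'=\pi^*$, the density bounds hold along every possible trajectory whenever $d^*(s)\le C(1-\gamma)\nu(s,a)$ for all $(s,a)$.

## 4 Actor Progress and Critic Compensation

### 4.1 Policy and Target Increments

Put $N_t=\max\{\|\theta_t\|,\|\theta_{t+1}\|,\sigma\}$, so that $N_t\le R$. The following estimates do not involve $\|\omega_t\|$, which may grow without bound.

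**Lemma 4.1 (One-Step Increments).** For all $t$, we have $\|\theta_t^*\|\le\sigma$, $\|\epsilon_t\|_\infty\le2\sigma$, and
$$\|\Sigma_{t+1}-\Sigma_t\|\le2H\eta N_t,\qquad\|\theta_{t+1}^*-\theta_t^*\|\le6H\eta N_t^2/\kappa .$$
At every state,
$$\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_1\le16\eta N_t\,(q_t(s)+\xi). \tag{7}$$

### 4.2 Critic Compensation

The critic error enters the actor's potential through terms $\eta v_t^\top e_t$, where the direction $v_t$ changes slowly. The next lemma shows that these terms telescope up to a second-order remainder.

**Lemma 4.2 (Exponential Critic Compensation).** Let $v_t$ be adapted vectors and $w_t\in[0,3/2]$ adapted weights with
$$\|v_t\|\le2w_t,\qquad\|v_{t+1}-v_t\|\le16\eta N_tw_t,\qquad|w_{t+1}-w_t|\le8\eta N_tw_t .$$
Define
$$\Gamma_t=\eta v_t^\top\Sigma_t^{-1}e_t+L\eta^2w_t\|\theta_t\|^2,\qquad\zeta_t=\Gamma_{t+1}-(1-\beta)(\Gamma_t-\eta v_t^\top e_t).$$
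Then $|\Gamma_t|\le w_t/100$ and $\mathbb E_te^{\zeta_t}\le1+K\eta^2w_t$.

The first term of $\Gamma_t$ solves the Poisson equation of the unprojected critic with the policy frozen. The second absorbs both the projection and the occasional large values of $\theta_t$.

### 4.3 Compensated Actor Progress

We apply Lemma 4.2 at each state to the potential
$$D_t(s)=D_{KL}(\pi^*(\cdot|s)\,\|\,\pi_t(\cdot|s))=-\log(1-q_t(s)).$$

**Lemma 4.3 (Compensated Actor Progress).** There are bounded random functions $U_t$ and $\zeta_t$ on $\mathcal S$, with $U_t$ determined by $\mathcal F_t$, such that at every state
$$\tfrac12q_t\le U_t\le2D_t+2\xi, \tag{8}$$
$$\bar U_{t+1}\le(1-\beta)\Big[\bar U_t-\frac\eta H(V^*-V_t)+\eta\sqrt{\bar q_t\bar{\mathcal E}_t}\Big]+\beta\xi+\bar\zeta_t, \tag{9}$$
$$\mathbb E_te^{\bar\zeta_t}\le1+K\eta^2(\bar q_t+\xi). \tag{10}$$

## 5 Unregularized Global Convergence

Set
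$$\eta_\Delta=\frac\Delta{16HK},\qquad\rho=\frac{\eta\Delta}{32H^2},\qquad b=2h+\frac{H\epsilon_{tr}}\Delta,\qquad\ell_T=\min\{\eta T,1/\tau\}.$$
Since $\Delta\le H$, the step size $\eta_\Delta$ is at most $1/(LM)$.

**Lemma 5.1 (Self-Bounding Drift).** Suppose that Assumption 5 holds and $\eta\le\eta_\Delta$. With $b_t=2h+H\mathcal E_t/\Delta$, at every state,
$$\log\mathbb E_te^{\bar U_{t+1}}\le(1-\beta)\bar U_t-\frac\eta{8H}G_t+\eta\bar b_t. \tag{11}$$

### 5.1 Average-Iterate Unregularized Convergence

**Theorem 5.1 (Unregularized Average-Iterate Convergence).**

(i) If Assumption 5 holds and $\eta\le\eta_\Delta$, then
$$\frac1T\sum_{t<T}\mathbb E[\mathrm{Gap}_t]\le\frac{8H(1+2\log c_0)}{\eta T}+8Hb .$$

(ii) Without Assumption 5,
$$\frac1T\sum_{t<T}\mathbb E[\mathrm{Gap}_t]\le\frac{4H}3\Big[\frac{1+2\log c_0}{\eta T}+\frac32K\eta+2\tau\log|\mathcal A|+\sqrt{\epsilon_{tr}}\Big].$$
For $T\ge L$, the choices $\eta=(KT)^{-1/2}$ and $\tau\le T^{-1/2}$ give $\mathcal O(T^{-1/2})+\mathcal O(\sqrt{\epsilon_{tr}})$.

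When $\eta=\eta_\Delta$, $M=\mathcal O(H)$ and $\omega_0=0$, the first term in (i) is $\mathcal O\big(H^5\log|\mathcal A|/(\kappa^3\Delta T)\big)$.

### 5.2 Last-Iterate Unregularized Convergence

The following theorem is our main result.

**Theorem 5.2 (Exponential Last-Iterate Convergence).** Suppose that Assumptions 1–5 hold and $\eta\le\eta_\Delta$. For every $\tau\in[0,\tau_{max}]$ and every $T\ge1$,
$$\boxed{\;\mathbb E[\mathrm{Gap}_T]\le2H^2\Big[c_0^2e^{-\rho T}+(1+\ell_T)\,b\Big].\;}$$
If $T$ is even and $\eta T\ge2$, then also
$$\frac2T\sum_{t=T/2}^{T-1}\mathbb E[\mathrm{Gap}_t]\le8Hc_0^2e^{-\rho T/2}+24Hb .$$
At $\eta=\eta_\Delta$, the rate is $\rho=\kappa^3\Delta^2/(512000\,H^4M^2)$.

The temperature does not affect $\rho$. Its role in the bound is to cap the memory $\ell_T$ over which approximation errors accumulate. Tuning it gives a direct comparison with Theorems 7.1, 7.2, 10.1 and 10.2 of Tan (2026).

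**Corollary 5.1 (Rates under Joint Concentrability).** Set $\eta=\eta_\Delta$, $\varepsilon=\epsilon_{app}+e^{-\rho T}$ and
$$\tau=\min\Big\{\tau_{max},\ \frac\Delta{2\log\big(\sigma^2H|\mathcal A|(1+\varepsilon^{-1})\big)}\Big\}.$$
Suppose that Assumptions 1–3 and 5 hold, and that (6) holds with $\pi'=\pi_\tau^*$ or $\pi'=\pi^*$. Then
$$\mathbb E[\mathrm{Gap}_T]\le2H^2c_0^2e^{-\rho T}+\frac{52CH^3\varepsilon}{\Delta\tau}=\mathcal O(e^{-\rho T/2})+\tilde{\mathcal O}(\epsilon_{app}),$$
$$\frac1T\sum_{t<T}\mathbb E[\mathrm{Gap}_t]\le\frac{8H(1+2\log c_0)}{\eta_\Delta T}+\frac{104CH^2\varepsilon}\Delta=\mathcal O(T^{-1})+\mathcal O(\epsilon_{app}).$$

No condition on the Fisher information is used, and $\epsilon_{app}=0$ is allowed.

### 5.3 Application to Tabular Setting

Consider a finite MDP with one-hot features and a restart distribution with $\nu_{min}=\min_{s,a}\nu(s,a)>0$. Let $\hat Q_t$ be a geometrically stopped rollout that sums rewards and the entropy bonuses $\tau\mathcal H(\pi_t(\cdot|s))$ of the subsequent states. Then Assumptions 1–4 hold with $M=3H$, $\kappa=\nu_{min}/H$ and $\epsilon_{tr}=0$. In this setting we can also remove the uniqueness of optimal actions.

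**Theorem 5.3 (Exponential Convergence in Every Finite MDP).** In the setting above, let $\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. (If there is none, every policy is optimal.) If $\eta\le\eta_\Delta$ and $\tau\le\Delta/(8H\log|\mathcal A|)$, then
$$\mathbb E[\mathrm{Gap}_T]\le5H^2|\mathcal S||\mathcal A|c_0^2\exp\Big(-\frac{\Delta\ell_T}{8H}\Big).$$
For $\eta=\eta_\Delta$ and $\tau\le1/(\eta T)$, the exponent is $-\Delta^2T/(128H^2K)$.

**Remark 5.1 (The Tabular Last-Iterate Question).** Tan (2026) uses the temperature $\tau=\Delta/(2\log(C_\gamma T^{2/3}))$, where $C_\gamma\ge|\mathcal A|$. At this temperature $h\le\tau T^{-2/3}$. Under Assumption 5, Theorem 5.2 therefore gives
$$\mathbb E[\mathrm{Gap}_T]\le2H^2c_0^2e^{-\rho T}+8H^2T^{-2/3}.$$
This already answers the question raised there. Lower temperatures give the exponential rate.

## 6 Lower Bounds

Consider any learner that observes one trajectory per round. It may choose the starting pair, the actions and the length adaptively. Its policy $\pi_t$ may depend on the first $t$ trajectories and on internal randomness. Algorithm 1 with Monte Carlo rollouts is such a learner.

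**Theorem 6.1 (Optimality of the Rates).**

(i) Let $0<\Delta\le\min\{1/2,\gamma H/4\}$. There are two MDPs with three states and two actions, both satisfying Assumption 5, such that every learner obeys
$$\max_{i=1,2}\mathbb E^{(i)}[\mathrm{Gap}_T]\ge\frac\Delta4\exp\Big(-\frac{16\Delta^2T}{\gamma^2H^2}\Big),\qquad\max_{i=1,2}\frac1T\sum_{t<T}\mathbb E^{(i)}[\mathrm{Gap}_t]\ge\min\Big\{\frac\Delta8,\frac{\gamma^2H^2}{128\Delta T}\Big\}.$$

(ii) Let $0<\Delta\le1$ and $0<\epsilon_{tr}\le\Delta^2/4$. There is an instance satisfying Assumptions 1–5, with $M=3H$ and $\kappa=1/(4H)$, in which every log-linear policy has gap at least $H\epsilon_{tr}/\Delta$.

Thus the exponent $\Delta^2T$ in Theorem 5.2 has the optimal order, as do the terms $1/(\Delta T)$ and $\epsilon_{tr}/\Delta$ in Theorem 5.1(i). Taking $\Delta=\gamma H/(4\sqrt T)$ for large $T$ shows that the rate $T^{-1/2}$ in Theorem 5.1(ii) is also optimal.

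## Appendix A: Technical Details

We use the Gibbs variational formula
$$\log\sum_ae^{f(a)}=\max_p\Big\{\sum_ap(a)f(a)+\mathcal H(p)\Big\},$$
whose maximizer is $p\propto e^f$.

### A.1 Proofs for Section 3

**Proof of Lemma 3.1 (Performance Difference and Entropy).** The Bellman equations give
$$V^*-V_\tau^\pi=A_\tau^\pi+\gamma P_*(V^*-V_\tau^\pi).$$
Iterating proves (3). Inequality (4) is trivial for $\tau=0$. For $\tau>0$, the Gibbs formula gives
$$\tau\mathcal H(\pi(\cdot|s))-xq^\pi(s)\le\tau\log\big(1+(|\mathcal A|-1)e^{-x/\tau}\big)\le\tau|\mathcal A|e^{-x/\tau}.\qquad\Box$$

**Proof of Lemma 3.2 (Gap Comparison and Translation).** Put $g(s)=\sum_a\pi(a|s)(V^*(s)-Q^*(s,a))$, so that $g\ge\Delta q^\pi$. The Bellman equations give
$$G^\pi=\sum_{k\ge0}\gamma^kP_\pi^kg,\qquad V^*-V_\tau^\pi=\sum_{k\ge0}\gamma^kP_\pi^k\big(g-\tau\mathcal H(\pi)\big). \tag{12}$$

(i) *Lower Bound.* Let $n$ be the first time at which $\pi$, started from $s$, takes an action other than $a^*$. With $\gamma^\infty=0$, (12) implies
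$$G^\pi(s)\ge\Delta\,\mathbb E[\gamma^n]\ge\Delta q^\pi(s). \tag{13}$$
Now follow $\pi^*$ from $s$, and at each visited state $s_k$ draw an unused action $a_k\sim\pi(\cdot|s_k)$. The first $k$ with $a_k\ne a^*(s_k)$ has the same law as $n$. Hence
$$\bar q^\pi(s)=(1-\gamma)\,\mathbb E\sum_k\gamma^k\mathbf 1\{a_k\ne a^*(s_k)\}\le\mathbb E[\gamma^n]\le G^\pi(s)/\Delta .$$

(ii) *Upper Bound.* Since $Q^\pi\in[0,H]$, we have $Q^\pi(s,a^*(s))-V^\pi(s)\le Hq^\pi(s)$. Apply (3) with $\tau=0$.

(iii) *Translation.* Inequality (4) with $x=\Delta/2$ gives $\tau\mathcal H(\pi)\le g/2+h$. Substitute this into (12). $\Box$

**Proof of Lemma 3.3 (Transfer under Concentrability).** Define
$$F(s,a')=\sum_a\pi_t(a|s)\big(\epsilon_t(s,a)-\epsilon_t(s,a')\big)^2 .$$
By (6) and $(x-y)^2\le2x^2+2y^2$, the mean of $F$ under $d^{\pi'}\times\pi'$ is at most $4C\epsilon_{app}$. Its mean under $d^*\times\pi^*$ is $\mathbb E_{d^*}\mathcal E_t$. This proves (i).

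For (ii), least-squares projection is a contraction in $L_2(d_t)$. Therefore
$$\kappa\|\theta_t^*\|^2\le\mathbb E_{d_t}[(\phi^\top\theta_t^*)^2]\le M^2,\qquad\|\epsilon_t\|_\infty\le M+\sigma\le2\sigma. \tag{14}$$
In particular $0\le F\le16\sigma^2$.

Couple trajectories of $\pi^*$ and $\pi_\tau^*$, started from $\mu$, until the first time $n$ at which their actions differ. Their discounted state-action distributions are then within total variation distance $\mathbb E[\gamma^n]$. Since $V_\tau^{\pi_\tau^*}\ge V_\tau^{\pi^*}=V^*$, (5) gives $G^{\pi_\tau^*}\le2Hh$. By (13), $\mathbb E[\gamma^n]\le2Hh/\Delta$. The two means of $F$ thus differ by at most $32\sigma^2Hh/\Delta$. $\Box$

### A.2 Proofs for Section 4

**Proof of Lemma 4.1 (One-Step Increments).** The bounds on $\theta_t^*$ and $\epsilon_t$ are (14), which does not use Assumption 5. Write $N=N_t$.

(i) *Interpolating the Policies.* Fix $s$. For $u\in[0,1]$, set
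$$\omega(u)=(1-u\beta)\omega_t+u\eta\theta_{t+1},\qquad p_u=\pi_{\omega(u)}(\cdot|s).$$
Then $\omega'(u)=\eta(\theta_{t+1}-\tau\omega(u))/(1-u\beta)$. Since $\omega(u)^\top\phi(s,\cdot)$ and $\log p_u$ differ by a constant,
$$p_u'=p_u\,(f_u-\mathbb E_{p_u}f_u),\qquad f_u=\frac\eta{1-u\beta}\big(\theta_{t+1}^\top\phi(s,\cdot)-\tau\log p_u\big).$$

(ii) *Uniform Bounds.* For $a\sim p_u$ and $x\ge0$, we have $\mathbb P(-\log p_u(a)>\log|\mathcal A|+x)\le e^{-x}$. Consequently,
$$\tau\|\log p_u\|_{L_2(p_u)}\le\tau(\log|\mathcal A|+\sqrt2)\le1 .$$
The standard deviation of $f_u$ under $p_u$ is therefore at most $\frac43\eta(N+1)\le2\eta N$. That of $Q_t(s,\cdot)-\tau\log p_u$ is at most $M/2+1\le M$. By Cauchy–Schwarz, $\|p_u'\|_1\le2\eta N$ and
$$\Big|\frac d{du}\Big(\sum_ap_u(a)Q_t(s,a)+\tau\mathcal H(p_u)\Big)\Big|=\big|\mathrm{Cov}_{p_u}(Q_t-\tau\log p_u,f_u)\big|\le2M\eta N .$$
The Bellman equations now give $\|V_{t+1}-V_t\|_\infty\le\gamma\|V_{t+1}-V_t\|_\infty+2M\eta N$. Hence $\|Q_{t+1}-Q_t\|_\infty\le2HM\eta N$.

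(iii) *Target Increments.* By coupling, the laws of the state-action pair at time $k$ under the two policies differ by at most $2(k+1)\eta N$ in $L_1$. Summing with weights $(1-\gamma)\gamma^k$ gives $\|d_{t+1}-d_t\|_1\le2H\eta N$. This proves the bound on $\Sigma_{t+1}-\Sigma_t$.

Since $\mathbb E_{d_t}[\phi\epsilon_t]=0$,
$$\Sigma_{t+1}(\theta_{t+1}^*-\theta_t^*)=\mathbb E_{d_{t+1}}[\phi(Q_{t+1}-Q_t)]+(\mathbb E_{d_{t+1}}-\mathbb E_{d_t})[\phi\epsilon_t].$$
The right side has norm at most $2H\eta N(M+2\sigma)\le6H\eta N^2$.

(iv) *Relative Bound.* Put $w(u)=1-p_u(a^*(s))+\xi$. By (4) with $x=M$, we have $\tau\mathcal H(p_u)\le Mw(u)$.

Use $\mathbb E|X-\mathbb EX|\le2\mathbb E|X-x_0|$ twice. For $X=\theta_{t+1}^\top\phi$, take $x_0$ to be its value at $a^*(s)$. For $X=\tau\log p_u$, take $x_0=0$. This yields
$$\|p_u'\|_1\le\tfrac43\eta\,(4N+2M)\,w(u)\le8\eta Nw(u).$$
Thus $|w'(u)|\le\frac12\|p'_u\|_1\le4\eta Rw(u)$. By Grönwall's inequality and (2), $w(u)\le2w(0)$. Integrating over $u$ proves (7). $\Box$

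**Proof of Lemma 4.2 (Exponential Critic Compensation).** Write $N=N_t$, $w=w_t$, $v=v_t$, and define
$$y_t=\Sigma_t^{-1}e_t,\qquad\Xi=H\eta^2wN^2/\kappa^2 .$$
We have $\|e_t\|,\|e_{t+1}\|\le2N$ and $\|y_t\|,\|y_{t+1}\|\le2N/\kappa$. By (2),
$$|\Gamma_t|\le4\eta Rw/\kappa+L\eta^2R^2w=5\eta Rw/\kappa\le w/100 .$$

(i) *Critic Moments.* Put $z=\theta_t^\top\phi_t$. Since $\|\phi_t\|\le1$,
$$\|x_t\|^2\le\|\theta_t\|^2-2z(z-\hat Q_t)+(z-\hat Q_t)^2=\|\theta_t\|^2-z^2+\hat Q_t^2 .$$
Assumptions 2 and 3 and the unbiasedness of $\hat Q_t$ give
$$\mathbb E_tx_t=\theta_t-\Sigma_te_t,\qquad\mathbb E_t\|x_t\|^2\le\|\theta_t\|^2+\kappa(\sigma^2-\|\theta_t\|^2). \tag{15}$$
Because $\|\theta_{t+1}\|\le\|x_t\|$, it follows that
$$\mathbb E_tN^2\le2(\|\theta_t\|^2+\sigma^2). \tag{16}$$

(ii) *Decomposition.* We can write $y_{t+1}=y_t+\Sigma_t^{-1}(\theta_{t+1}-\theta_t)+\delta_t$, where
$$\delta_t=(\Sigma_{t+1}^{-1}-\Sigma_t^{-1})e_{t+1}-\Sigma_t^{-1}(\theta_{t+1}^*-\theta_t^*).$$
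Lemma 4.1 gives $\|\delta_t\|\le(4+6)H\eta N^2/\kappa^2$. Define
$$\Lambda(\theta)=\eta v^\top\big[\Sigma_t^{-1}(\theta-\theta_t)+e_t\big]+L\eta^2w\big(\|\theta\|^2-\|\theta_t\|^2\big).$$
Expanding the definition of $\zeta_t$ gives
$$\begin{aligned}\zeta_t-\Lambda(\theta_{t+1})={}&\eta v^\top\delta_t+\eta(v_{t+1}-v)^\top y_{t+1}+\eta\beta v^\top(y_t-e_t)\\&+L\eta^2(w_{t+1}-w)\|\theta_{t+1}\|^2+\beta L\eta^2w\|\theta_t\|^2 .\end{aligned}$$
In absolute value, these five terms are at most $20\Xi$, $32\Xi$, $\Xi$, $8\Xi$ and $\Xi$, respectively. The third bound uses $\|\Sigma_t^{-1}-I\|\le1/\kappa$, $\tau\le1/2$ and $N\ge2$. The last two use $L\eta N\le1/\kappa$ and $L\beta\le1/\kappa$. Therefore
$$|\zeta_t-\Lambda(\theta_{t+1})|\le62\,\Xi. \tag{17}$$

(iii) *Projection.* If $\|x_t\|>R$, then $\|x_t-\theta_{t+1}\|=\|x_t\|-R$ and $\|x_t\|^2-R^2\ge2R(\|x_t\|-R)$. Hence
$$\Lambda(x_t)-\Lambda(\theta_{t+1})\ge2\eta w\,(\|x_t\|-R)\,(L\eta R-1/\kappa)=0 .$$
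If $\|x_t\|\le R$, the two values coincide. By (15), the linear part of $\Lambda(x_t)$ has conditional mean zero, and
$$\mathbb E_t\Lambda(\theta_{t+1})\le\mathbb E_t\Lambda(x_t)\le L\kappa\eta^2w\,(\sigma^2-\|\theta_t\|^2). \tag{18}$$

(iv) *Size of the Increment.* By (2),
$$|\Lambda(\theta_{t+1})|\le8\eta wN/\kappa+L\eta^2wN^2\le9\eta wN/\kappa,\qquad62\,\Xi\le\tfrac{62}{500}\eta wN .$$
So $|\zeta_t|\le10\eta wN/\kappa\le1$. Since $w\le3/2$, we also have $\zeta_t^2\le150\,\Xi$.

(v) *Synthesis.* For $|x|\le1$ we have $e^x\le1+x+x^2$. Together with (17), this gives
$$e^{\zeta_t}\le1+\Lambda(\theta_{t+1})+212\,\Xi .$$
Since $L\kappa=500H/\kappa^2$, (16) implies $212\,\mathbb E_t\Xi\le L\kappa\eta^2w(\|\theta_t\|^2+\sigma^2)$. Adding (18) cancels $\|\theta_t\|^2$ and leaves
$$\mathbb E_te^{\zeta_t}\le1+2L\kappa\sigma^2\eta^2w=1+K\eta^2w .\qquad\Box$$

**Proof of Lemma 4.3 (Compensated Actor Progress).** Fix $s$ and suppress it from the notation.

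(i) *Construction.* Put
$$v_t=\sum_a\pi_t(a)\big(\phi(a)-\phi(a^*)\big),\qquad w_t=q_t+\xi,\qquad\mathcal H_t=\mathcal H(\pi_t).$$
Then $\|v_t\|\le2q_t$, $\|v_{t+1}-v_t\|\le\|\pi_{t+1}-\pi_t\|_1$ and $|w_{t+1}-w_t|\le\frac12\|\pi_{t+1}-\pi_t\|_1$. By (7), Lemma 4.2 applies. Let $\Gamma_t,\zeta_t$ be as in that lemma, and define
$$U_t=D_t+\xi-\eta(v_t^\top\theta_t+\tau\mathcal H_t)+\Gamma_t .$$
Since $\tau\mathcal H_t\le Mw_t$ by (4),
$$|U_t-D_t-\xi|\le(3\eta R+1/100)\,w_t\le w_t/2 .$$
As $q_t\le D_t$, this proves (8). Boundedness follows from $\|\omega_t\|\le\|\omega_0\|+t\eta R$.

(ii) *One-Step Inequality.* By the Gibbs formula,
$$D_{t+1}=\omega_{t+1}^\top v_{t+1}+\mathcal H_{t+1},\qquad D_t\ge\omega_t^\top v_{t+1}+\mathcal H_{t+1}.$$
Substituting $\omega_{t+1}=(1-\beta)\omega_t+\eta\theta_{t+1}$ gives
$$D_{t+1}\le(1-\beta)D_t+\eta(v_{t+1}^\top\theta_{t+1}+\tau\mathcal H_{t+1}).$$
Equivalently, $U_{t+1}\le(1-\beta)D_t+\xi+\Gamma_{t+1}$. Express $D_t$ through $U_t$ and write $\theta_t=\theta_t^*+e_t$. The result is
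$$U_{t+1}\le(1-\beta)\big[U_t+\eta(v_t^\top\theta_t^*+\tau\mathcal H_t)\big]+\beta\xi+\zeta_t .$$

(iii) *Synthesis.* Since $\phi^\top\theta_t^*=Q_t-\epsilon_t$,
$$v_t^\top\theta_t^*+\tau\mathcal H_t=-A_\tau^{\pi_t}+\sum_{a\ne a^*}\pi_t(a)\big(\epsilon_t(a^*)-\epsilon_t(a)\big)\le-A_\tau^{\pi_t}+\sqrt{q_t\mathcal E_t}.$$
The bar in (1) is integration against a deterministic probability kernel. Applying it, and using (3) and Cauchy–Schwarz, proves (9). Jensen's inequality and Lemma 4.2 give (10). $\Box$

### A.3 Proofs for Section 5

Write $u_t=\mathbb E[\mathbb E_{d^*}U_t]=\mathbb E[\mathbb E_\mu\bar U_t]$. By (8), $u_t\ge0$ and $u_0\le1+2\log c_0$.

**Proof of Lemma 5.1 (Self-Bounding Drift).** By Young's inequality and (5),
$$\sqrt{\bar q_t\bar{\mathcal E}_t}\le\frac{\Delta\bar q_t}{4H}+\frac{H\bar{\mathcal E}_t}\Delta\le\frac{G_t}{4H}+\frac{H\bar{\mathcal E}_t}\Delta,\qquad-\frac{V^*-V_t}H\le-\frac{G_t}{2H}+h .$$
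Use these bounds and $3/4\le1-\beta\le1$ in (9), and then apply (10):
$$\log\mathbb E_te^{\bar U_{t+1}}\le(1-\beta)\bar U_t-\frac{3\eta G_t}{16H}+\eta h+\frac{\eta H\bar{\mathcal E}_t}\Delta+\beta\xi+K\eta^2(\bar q_t+\xi).$$
Because $K\eta\le\Delta/(16H)$, we have $K\eta^2\bar q_t\le\eta G_t/(16H)$. We also have $\beta\xi+K\eta^2\xi\le\eta\xi\le\eta h$. This proves (11). $\Box$

**Proof of Theorem 5.1 (Unregularized Average-Iterate Convergence).**

(i) *With an Action Gap.* Apply Jensen's inequality to (11), integrate against $\mu$ and take expectations:
$$\frac\eta{8H}\mathbb E[\mathrm{Gap}_t]\le u_t-u_{t+1}+\eta b. \tag{19}$$
Summing over $t<T$ proves the claim.

(ii) *Without an Action Gap.* We have $V^*-V_t\ge G_t-H\tau\log|\mathcal A|$, $\bar q_t\le1$ and $\xi\le\log|\mathcal A|$. By (10), $\mathbb E_t\bar\zeta_t\le\frac32K\eta^2$. Hence (9) and Jensen's inequality give
$$\frac{3\eta}{4H}\mathbb E[\mathrm{Gap}_t]\le u_t-u_{t+1}+\eta\big(2\tau\log|\mathcal A|+\sqrt{\epsilon_{tr}}\big)+\tfrac32K\eta^2 .$$
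Sum over $t<T$. $\Box$

**Proof of Theorem 5.2 (Exponential Last-Iterate Convergence).**

(i) *Subtracting the Approximation Error.* Define functions on $\mathcal S$ by
$$B_0=2\xi,\qquad B_{t+1}=(1-\beta)B_t+\eta b_t,\qquad Z_t=\bar U_t-\bar B_t .$$
Since $\eta b_t\ge2\eta h\ge2\beta\xi$, induction gives $B_t\ge2\xi$. By (8),
$$U_t-B_t\le2D_t. \tag{20}$$
Put $c=\eta\Delta/(8H)\le1$. The function $B_{t+1}$ is determined by $\mathcal F_t$. So (11) and $G_t\ge\Delta q_t$ imply
$$\mathbb E_te^{Z_{t+1}}\le e^{(1-\beta)Z_t-cq_t}\le e^{(1-\beta)(Z_t-cq_t)}\le\beta+(1-\beta)e^{Z_t}\big(1-\tfrac c2q_t\big). \tag{21}$$
The last step uses convexity and $e^{-x}\le1-x/2$ on $[0,1]$.

(ii) *Bellman Inequality for the Exponential.* By (1) and (20), $Z_t\le2D_t+\gamma P_*Z_t$. Also $e^{-2D_t}=(1-q_t)^2\ge1-2q_t$. Jensen's inequality then gives
$$(1-2q_t)e^{Z_t}\le e^{\gamma P_*Z_t}\le1-\gamma+\gamma P_*e^{Z_t}.$$
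Rearranging,
$$2q_te^{Z_t}\ge(e^{Z_t}-1)-\gamma P_*(e^{Z_t}-1). \tag{22}$$

(iii) *Contraction.* Define the deterministic function $\Phi_t(s)=\mathbb E[e^{Z_t(s)}]-1$. Substituting (22) into (21) and taking expectations gives
$$\Phi_{t+1}\le(1-\beta)\Big[\big(1-\tfrac c4\big)\Phi_t+\tfrac c4\gamma P_*\Phi_t\Big].$$
The coefficients inside the bracket are nonnegative and sum to $1-c/(4H)=1-\rho$. By (20), $\Phi_0\le c_0^2$. Induction gives $\sup_s\Phi_t(s)\le c_0^2(1-\rho)^t$. Since $z\le e^z-1$,
$$\mathbb E[Z_t(s)]\le c_0^2e^{-\rho t}\qquad\text{for every }s .$$

(iv) *Synthesis.* By Assumption 4 and $2\xi\le b$,
$$\mathbb E[\mathbb E_{d^*}B_t]\le2\xi+\eta b\sum_{j<t}(1-\beta)^j\le(1+\ell_t)b .$$
Integrating $\bar U_t=Z_t+\bar B_t$ against $\mu$ yields
$$u_t\le c_0^2e^{-\rho t}+(1+\ell_t)b. \tag{23}$$
By (5) and (8), $\mathbb E[\mathrm{Gap}_T]\le H^2\,\mathbb E[\mathbb E_{d^*}q_T]\le2H^2u_T$. This proves the last-iterate bound.

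For the second bound, summing (19) over $T/2\le t<T$ gives
$$\frac2T\sum_{t=T/2}^{T-1}\mathbb E[\mathrm{Gap}_t]\le\frac{16H}{\eta T}u_{T/2}+8Hb .$$
Apply (23), together with $\eta T\ge2$ and $1+\ell_{T/2}\le\eta T$. $\Box$

**Proof of Corollary 5.1 (Rates under Joint Concentrability).** Since $\sigma^2H|\mathcal A|\ge8$, the chosen temperature satisfies $\tau\le\Delta/4$ and
$$h\le\frac{\tau\varepsilon}{\sigma^2H}\le\frac{\Delta\varepsilon}{4\sigma^2H}.$$
By Lemma 3.3, we may take $\epsilon_{tr}=4C\epsilon_{app}+8\varepsilon$. Also $2h\le H\varepsilon/\Delta$. Hence $b\le13CH\varepsilon/\Delta$. The explicit bounds follow from Theorems 5.1 and 5.2, using $1+\ell_T\le2/\tau$.

Finally, for fixed problem constants, $\varepsilon/\tau=\mathcal O(\varepsilon\log(2+\varepsilon^{-1}))$. This is $\tilde{\mathcal O}(\epsilon_{app})+\mathcal O((1+\rho T)e^{-\rho T})$, which gives the stated orders. $\Box$

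**Proof of Theorem 5.3 (Exponential Convergence in Every Finite MDP).**

(i) *Verifying the Assumptions.* Each rollout step contributes at most $2$, and the geometric length has second moment at most $2H^2$. So $M=3H$ is valid. The matrix $\Sigma_t$ is diagonal, with entries $d_t(s,a)\ge\nu_{min}/H$. One-hot features give $\epsilon_t=0$. The lemmas of Section 4 do not use Assumption 5, so they apply for any fixed deterministic optimal policy.

(ii) *Compensating a Log-Ratio.* Fix a pair $(s,a)$ with $Q^*(s,a)<V^*(s)$, and let $v=\phi(s,a)-\phi(s,a^*(s))$. Apply Lemma 4.2 with $v_t\equiv v$ and $w_t\equiv1$, and call the resulting processes $\Gamma_t',\zeta_t'$. Define
$$Y_t=v^\top\omega_t-\eta v^\top\theta_t+\Gamma_t' .$$
Then $|Y_t-v^\top\omega_t|\le1/2$, and the actor update gives
$$Y_{t+1}=(1-\beta)(Y_t+\eta v^\top\theta_t^*)+\zeta_t' .$$
We have $Q_t\le Q^*+H\tau\log|\mathcal A|$ and $Q_t(s,a^*(s))=V^*(s)-\gamma P_*(V^*-V_t)(s)$. Therefore
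$$v^\top\theta_t^*=Q_t(s,a)-Q_t(s,a^*(s))\le-\tfrac78\Delta+\gamma P_*(V^*-V_t)(s).$$

(iii) *Cancelling the Continuation Error.* Put $X_t=(1-\gamma)Y_t+\gamma P_*\bar U_t(s)$. By (9), the terms containing $V^*-V_t$ cancel in the recursion for $X_t$. Its noise term is $(1-\gamma)\zeta'_t+\gamma P_*\bar\zeta_t(s)$. By Jensen's inequality, this has conditional exponential moment at most $1+\frac32K\eta^2$.

Using $\beta\xi\le\eta\tau\log|\mathcal A|\le\eta\Delta/(8H)$ and $K\eta\le\Delta/(16H)$, we obtain
$$\log\mathbb E_te^{X_{t+1}}\le(1-\beta)X_t+\frac{\eta\Delta}H\Big(-\frac{21}{32}+\frac4{32}+\frac3{32}\Big)\le(1-\beta)X_t-\frac{\eta\Delta}{4H}.$$

(iv) *Synthesis.* We iterate this inequality using three facts:
$$\mathbb Ee^{(1-\beta)X_t}\le(\mathbb Ee^{X_t})^{1-\beta},\qquad X_0\le1+2\log c_0,\qquad\eta\sum_{t<T}(1-\beta)^t\ge\ell_T/2 .$$
They give $\mathbb Ee^{X_T}\le e\,c_0^2\exp(-\Delta\ell_T/(8H))$. Since $\bar U_T\ge0$,
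$$\pi_T(a|s)\le\min\{1,e^{v^\top\omega_T}\}\le e^{(1-\gamma)v^\top\omega_T}\le e^{X_T+1/2}.$$
The first identity in (12) does not require Assumption 5. It bounds $\mathrm{Gap}_T$ by $H^2$ times the sum of $\pi_T(a|s)$ over suboptimal pairs. As $e^{3/2}<5$, the theorem follows. $\Box$

### A.4 Proofs for Section 6

**Proof of Theorem 6.1 (Optimality of the Rates).**

(i) *Statistical Lower Bounds.* Take states $s_0,s_+,s_-$, actions $1,2$, and $\mu=\delta_{s_0}$. Both rewards at $s_0$ are zero. The states $s_+$ and $s_-$ are absorbing, with action rewards $(1,\frac12)$ and $(\frac12,0)$, respectively.

Put $x=\Delta/(\gamma H)\le1/4$. In MDP $i$, action $i$ leads from $s_0$ to $s_+$ with probability $\frac12+x$, and the other action does so with probability $\frac12-x$. Otherwise the next state is $s_-$. The action gap is $\gamma\cdot2x\cdot H/2=\Delta$ at $s_0$, and $\frac12\ge\Delta$ at the other states.

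Each trajectory contains at most one transition from $s_0$. By the chain rule, the KL divergence between the two laws of the first $t$ rounds is at most
$$t\cdot2x\log\frac{1+2x}{1-2x}\le16x^2t .$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-D_{KL}(P\|P')}$ for any two probability measures and any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it to the event that an action drawn from $\pi_t(\cdot|s_0)$ equals $2$. Since $\mathrm{Gap}_t\ge\Delta q_t(s_0)$,
$$\tfrac12\sum_{i=1,2}\mathbb E^{(i)}[\mathrm{Gap}_t]\ge\frac\Delta4e^{-16x^2t}.$$
Taking $t=T$ gives the first bound. For the second, average over $t$ and use
$$\frac1T\sum_{t<T}e^{-zt}\ge\frac{1-e^{-zT}}{zT}\ge\frac12\min\Big\{1,\frac1{zT}\Big\},\qquad z=16x^2 .$$

(ii) *Approximation Lower Bound.* Take two absorbing states $s_1,s_2$, each with two actions whose rewards are $\Delta$ and $0$. Let $\mu(s_1)=p=2\epsilon_{tr}/\Delta^2\le1/2$, and let $\nu$ be the product of $\mu$ and the uniform action distribution. Use zero features at $s_1$, the standard basis of $\mathbb R^2$ at $s_2$, and the rollouts of Section 5.3.

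Then $\Sigma_t\succeq I/(4H)$, and $\epsilon_t$ vanishes at $s_2$. At $s_1$, every log-linear policy is uniform and the two residuals differ by $\Delta$. Hence $\mathbb E_{d^*}\mathcal E_t=p\Delta^2/2=\epsilon_{tr}$, and every log-linear policy has gap at least $pH\Delta/2=H\epsilon_{tr}/\Delta$. $\Box$
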